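# Generalized derivatives for coupled obstacle problems: the limits of scalar capacitary measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rauls and Wachsmuth described the strong-weak generalized derivative of the obstacle problem by one capacitary measure. We determine how far this description extends when the state is vector-valued and confined to a simplicial cone, as for ordered membranes. In every dimension $d\ge2$, one measure per face of the cone suffices if and only if each constraint is coupled to at most one other. For $d=2$ we characterize the derivative for every simplicial cone and every load. Its coefficients are governed by the smallest closed convex cone of matrices that contains the projections onto the normals and is invariant under $B\mapsto B(I+B)^{-1}$. Once a constraint is coupled to two others, no finite family of scalar measures with fixed matrix coefficients parametrizes the planar derivative at the origin. For four or more membranes, this negative result holds for all $d\ge2$.

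**MSC:** 49J52, 49J40, 35B27, 31C15

## 1 Introduction

This article is concerned with the vector-valued obstacle problem
$$\text{Find } y\in K:\qquad \langle-\Delta y-u,z-y\rangle\ge0\quad\forall z\in K \tag{1}$$
on a nonempty, bounded, open set $\Omega\subset\mathbb R^d$, $d\ge2$. With $H:=H_0^1(\Omega)^m$, the feasible set is
$$K:=\{v\in H:\ \nu_i\cdot v\ge0\text{ for }i=1,\dots,m\},$$
where the unit vectors $\nu_1,\dots,\nu_m$ form a basis of $\mathbb R^m$. Two constraints $i\ne j$ are *coupled* if $c_{ij}:=\nu_i\cdot\nu_j\ne0$.

The standard example consists of $m+1$ ordered membranes [Chipot, Vergara-Caffarelli, 1985], here with zero boundary values. Their mean solves a Poisson equation. The remainder solves (1) with $c_{i,i+1}=-1/2$ and no other couplings.

Let $S:H^\star\to H$ be the solution operator of (1). Its strong-weak generalized derivative $\partial_B^{sw}S(u)$ consists of the limits of $S'(u_n)$ in the weak operator topology (WOT), where $u_n\to u$ and $S$ is Gâteaux differentiable at $u_n$.

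For $m=1$, this set was computed under regularity assumptions in [Rauls, Wachsmuth, 2018, Theorem 5.6], cited below as [RW]. It consists of solution operators of $-\Delta v+\mu v=f$, where the capacitary measure $\mu$ vanishes on the inactive set and is infinite on the strictly active set. At $u=0$, every capacitary measure occurs.

There is a natural candidate for $m>1$. Let $P_J$ be the orthogonal projection onto $\operatorname{span}\{\nu_i:i\in J\}$. Small holes on which the constraints in $J$ are active produce a term $\mu_JP_J$. One therefore expects the systems
$$-\Delta v+\sum_{J\subset\{1,\dots,m\}}\mu_JP_Jv=f \tag{2}$$
with scalar capacitary measures $\mu_J$. We prove the following.

- For every $d\ge2$, the systems (2) describe the generalized derivative if each constraint is coupled to at most one other. In all other cases they miss an element of $\partial_B^{sw}S(0)$ (Theorem 7.6).
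- For $d=2$ and every $u$, the correct coefficients come from the smallest closed convex cone $\mathcal T$ that contains $P_1,\dots,P_m$ and is invariant under $\Phi(B):=B(I+B)^{-1}$ (Theorem 6.4). For $d\ge3$ we prove that all these coefficients occur at $u=0$ (Theorem 4.4).
- If $d=2$ and (2) fails, it cannot be repaired by any finite list of matrices in place of the $P_J$. The same holds for $d\ge3$ under a sign condition, which is satisfied by four or more membranes (Theorem 7.6).

Thus three membranes are the exact limit of the scalar description. For four membranes, $(-\Delta+4I+3P_{12}+3P_{23}-P_2)^{-1}$ is a generalized derivative at the origin that is not of the form (2).

The map $\Phi$ arises when a potential is concentrated on many small spheres, so $\mathcal T$ describes holes arranged in nested clusters. The main step is to show that no other planar arrangement gives anything new.

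Subsequent work on generalized derivatives treats two-sided constraints [Rauls, Ulbrich, 2020], Newton differentiability [Christof, Wachsmuth, 2023] and penalization [Alphonse, Wachsmuth, 2024], all for scalar states. Matrix-valued limit terms and capacity matrices are known for systems whose components vanish on a common varying set [Dal Maso, Toader, 1996; Casado-Díaz, Garroni, 2000]. A general integral representation designed for limits of vector-valued obstacle problems is due to [Dal Maso, Defranceschi, Vitali, 1994]. Our Lemma 5.1 is a result of this type. What we add is the determination of the matrices that can occur when each component has its own holes. To our knowledge this is new. It is analogous to a G-closure problem for composites [Milton, 2002], with nested clusters in the role of laminates.

Section 2 fixes notation, and Section 3 reduces the problem to $u=0$. Generalized derivatives are constructed in Section 4 and estimated from above in Section 5. Section 6 treats the plane, and Section 7 discusses descriptions by scalar measures.

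## 2 Notation and known results

We write $\|v\|^2=\int_\Omega|\nabla v|^2\,dx$ and use the same symbol for the dual norm. The letter $G$ denotes both $(-\Delta)^{-1}$ and the Green function. The positive semidefinite symmetric matrices form the cone $\mathbb S_+$, and inequalities between matrices refer to this cone.

We set $Q_J:=I-P_J$ and denote the dual basis of $(\nu_i)$ by $(\nu_i^*)$. For vectors and functions, $v_i:=\nu_i\cdot v$. Functionals are written as $\xi=\sum_i\xi_i\nu_i$, so that $\langle\xi,v\rangle=\sum_i\langle\xi_i,v_i\rangle$.

The convex cones generated by the $P_i$ and by all $P_J$ are called $\mathcal P$ and $\mathcal F$, respectively. Since $\Phi(s\sum_{i\in J}P_i)\to P_J$ as $s\to\infty$, we have
$$\mathcal P\subset\mathcal F\subset\mathcal T\subset\mathbb S_+ .$$

### 2.1 Capacitary measures

Sobolev functions are identified with quasi-continuous Borel representatives, and quasi-open sets are taken to be Borel. A *capacitary measure* is a possibly infinite Borel measure that vanishes on sets of capacity zero. The additional regularity required in [RW] can be arranged without changing the integrals $\int v^2d\mu$, $v\in H_0^1(\Omega)$ [Dal Maso, 1987, Section 3]. We use three facts.

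**(K1)** Let $O$ be quasi-open and let $w_O\in H_0^1(O)$ solve $-\Delta w_O=1$ in $O$. Then $w_O\ge0$ and $\{w_O>0\}=O$ up to capacity zero. Moreover, $\sigma_O:=1+\Delta w_O$ is a nonnegative measure with fine support $\Omega\setminus O$. This means that $\int|v|\,d\sigma_O=0$ if and only if $v\in H_0^1(O)$ [RW, Theorem 3.9].

**(K2)** Let $w_\mu\ge0$ be the solution of $-\Delta w+\mu w=1$ in $H_0^1(\Omega)\cap L^2_\mu$. Every element of this space vanishes q.e. on $\{w_\mu=0\}$. Every sequence of capacitary measures $\mu_n$ has a subsequence for which $\|v\|^2+\int v^2d\mu_n$ Γ-converges to a functional of the same type [RW, Lemmas 3.4 and 3.12, Theorem 3.8].

**(K3)** For a finite capacitary measure $\mu$, there are increasing compact sets $E_k$ with $\mu(\Omega\setminus E_k)\to0$ and $\mu|_{E_k}\in H^{-1}(\Omega)$ [Fukushima, Oshima, Takeda, 2011, Section 2.2]. A nonnegative $\mu\in H^{-1}(\Omega)$ satisfies $\|\mu\|^2=\iint G\,d\mu\,d\mu$.

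### 2.2 Relaxed systems

A *form* is a lower semicontinuous quadratic functional $F:H\to[0,\infty]$ with $F\ge\|\cdot\|^2$. Its solution operator maps $f$ to the minimizer of $F-2\langle f,\cdot\rangle$. This operator has norm at most one and determines $F$ by convex duality.

We use Γ-convergence with respect to weak convergence in $H$. The class of forms is sequentially compact, and an increasing sequence converges to its supremum. Convergence of forms implies WOT convergence of the solution operators [Dal Maso, 1993, Chapters 5, 7, 8, 11]. On bounded sets of operators, the WOT is metrizable.

For a tuple $O=(O_1,\dots,O_m)$ of quasi-open sets, put
$$H(O):=\{v\in H: v_i\in H_0^1(O_i)\ \forall i\},\qquad J(x):=\{i:x\notin O_i\}.$$
Given a finite capacitary measure $\mu$ and a Borel map $B:\Omega\to\mathbb S_+$, define
$$F_{O,B\mu}(v):=\|v\|^2+\int_\Omega v\cdot Bv\,d\mu\qquad\text{for }v\in H(O),$$
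and $F_{O,B\mu}(v):=\infty$ otherwise. Its solution operator is $L_{O,B\mu}$. We write $L_O$ if $\mu=0$ and $L_{B\mu}$ if all $O_i=\Omega$. If, in addition, $\mu$ is the Lebesgue measure, we write $L_B$.

**Definition 2.1.** Let $\mathcal C\subset\mathbb S_+$ be a closed convex cone, and let $\mathcal C^J$ be the closure of $Q_J\mathcal CQ_J$. We denote by $\mathcal R(\mathcal C)$ the set of all $L_{O,B\mu}$ with $B(x)\in\mathcal C^{J(x)}$ for $\mu$-a.e. $x$.

The compression by $Q_{J(x)}$ reflects that $v(x)=Q_{J(x)}v(x)$ q.e. for $v\in H(O)$. For a constant matrix $B\in\mathbb S_+$, we have
$$L_B\in\mathcal R(\mathcal C)\iff B\in\mathcal C. \tag{3}$$
Indeed, suppose $L_B=L_{O,B'\mu}$ and evaluate both forms at $\varphi t$ with $\varphi\in C_c^\infty(\Omega)$, $t\in\mathbb R^m$. This gives $O_i=\Omega$ up to capacity zero and $B\int\varphi^2dx=\int\varphi^2B'\,d\mu\in\mathcal C$.

### 2.3 Differentiability

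With $\xi:=-\Delta y-u$, problem (1) is equivalent to
$$y_i\ge0,\qquad\xi_i\ge0,\qquad\langle\xi_i,y_i\rangle=0\qquad(i=1,\dots,m).$$
In the coordinates $v_i$, the set $K$ and its critical cone are products of their scalar counterparts. Hence $K$ is polyhedric, and $S'(u;\cdot)$ is the solution operator of the variational inequality on the critical cone [Mignot, 1976]. It is linear exactly when this cone is a subspace.

By [RW, Lemma 2.6], $S$ is therefore Gâteaux differentiable at $u$ if and only if each $\xi_i$ has fine support $\{y_i=0\}$. In that case $S'(u)=L_O$ with $O_i=\{y_i>0\}$.

## 3 Reduction to the origin

Let $\mathcal G$ be the WOT closure of the set of all operators $L_O$.

**Proposition 3.1.** For every $u\in H^\star$,
$$\partial_B^{sw}S(u)=\{L\in\mathcal G: Lu=S(u)\}.$$
In particular, $\partial_B^{sw}S(0)=\mathcal G$.

*Proof.* "⊂": Positive homogeneity of $S$ gives $S'(u_n)u_n=S(u_n)$, and we pass to the limit.

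"⊃": Let $L_{O^n}\to L$ and $Lu=y:=S(u)$. The functions $p^n:=L_{O^n}u$ converge weakly to $y$, and
$$\|p^n\|^2=\langle u,p^n\rangle\to\langle u,y\rangle=\|y\|^2 .$$
Thus $p^n\to y$ and $\zeta^n:=-\Delta p^n-u\to\xi$ strongly.

Let $z_i^n\in H_0^1(O_i^n)$ solve $-\Delta z_i^n=\xi_i$ in $O_i^n$. Since $\zeta_i^n$ annihilates $H_0^1(O_i^n)$, we have $\|z_i^n\|\le\|\xi_i-\zeta_i^n\|\to0$. Moreover, $z_i^n\ge0$. Testing with $\min(\varphi,z_i^n/\varepsilon)$ for $0\le\varphi\in C_c^\infty(\Omega)$ and letting $\varepsilon\to0$ shows $\xi_i+\Delta z_i^n\ge0$.

Following the proof of [RW, Theorem 4.3], we enforce strict complementarity by setting
$$y_i^n:=(p_i^n)^++\tfrac1n w_{O_i^n},\qquad \xi_i^n:=\xi_i+\Delta z_i^n+\tfrac1n\sigma_{O_i^n}.$$
Then $u^n:=-\Delta y^n-\xi^n\to u$. By (K1) and Section 2.3, $S(u^n)=y^n$ and $S'(u^n)=L_{O^n}$. ∎

If $L$ belongs to the form $\|\cdot\|^2+\beta$, the Euler equation shows that $Lu=S(u)$ is equivalent to two conditions: $\beta(y)=0$, and $\xi$ annihilates $\{\beta<\infty\}$. For $m=1$ these are the conditions of [RW] on the inactive and strictly active sets.

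## 4 Construction of generalized derivatives

For a closed convex cone $\mathcal C\subset\mathbb S_+$, let $\mathcal L(\mathcal C)$ be the WOT closure of $\{L_V:V\in C_c(\Omega;\mathcal C)\}$. We begin with a convergence criterion.

**Lemma 4.1.** Let $\mu\in H^{-1}(\Omega)$ be a finite nonnegative measure, let $B$ be bounded, and let $L_n$ be solution operators of forms. Suppose that for each $\varphi\in C_c^\infty(\Omega)^m$ there are $g_n\to-\Delta\varphi+\mu B\varphi$ in $H^\star$ with $L_ng_n\rightharpoonup\varphi$. Then $L_n\to L_{B\mu}$ in the WOT.

*Proof.* Since $\|L_n\|\le1$, it suffices to show that the functionals $-\Delta\varphi+\mu B\varphi$ are dense. Let $v\in H$ annihilate them. As $v\in L^1_\mu$, the identity
$$\int\nabla v:\nabla\varphi\,dx+\int Bv\cdot\varphi\,d\mu=0$$
extends to bounded $\varphi\in H$. For $\varphi=v/\max(1,|v|/k)$, both integrands are nonnegative. Hence $\nabla v=0$ on $\{|v|<k\}$ for all $k$, and $v=0$. ∎

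**Lemma 4.2.** If $\mu$ is a finite capacitary measure and $B$ is bounded with values in $\mathcal C$, then $L_{B\mu}\in\mathcal L(\mathcal C)$.

*Proof.* By (K3) and monotone convergence, we may assume that $\mu\in H^{-1}(\Omega)$ has compact support. The mollifications $V_n$ of $B\mu$ take values in $\mathcal C$ and converge to $B\mu$ in $H^{-1}$. Apply Lemma 4.1 with $g_n=-\Delta\varphi+V_n\varphi$. ∎

The next lemma uses the correctors of [Cioranescu, Murat, 1997] on several interlaced lattices.

**Lemma 4.3.** Let $V=\sum_{j=1}^pf_j\Theta_j$ with $0\le f_j\in C_c(\Omega)$.

1. If $p=m$ and $\Theta_j=P_j$, then $L_V\in\mathcal G$.
2. If $\Theta_j=\Phi(B_j)$ with $B_j\in\mathcal C$, then $L_V\in\mathcal L(\mathcal C)$.

*Proof.* Let $\Gamma(|x|)$ be the fundamental solution of $-\Delta$. For small $h>0$, put $\rho=h/(3p)$ and
$$\omega_h^j:=\sum_x\min\bigl\{1,\ h^df_j(x)\,(\Gamma(|\cdot-x|)-\Gamma(\rho))^+\bigr\}.$$
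Here $x$ runs over the points of $h(\mathbb Z^d+\frac jpe_1)$ with $f_j(x)>0$. All summands, for all $j$, have disjoint supports.

We have $-\Delta\omega_h^j=\gamma_h^j-\eta_h^j$. Each summand contributes a uniform measure of mass $h^df_j(x)$ to $\gamma_h^j$ on the boundary of the ball where it equals one. It contributes the same mass to $\eta_h^j$ on the sphere of radius $\rho$.

The energy $\|\omega_h^j\|^2=\sum_xh^df_j(x)$ is bounded, so Friedrichs' inequality on the balls gives $\omega_h^j\rightharpoonup0$. The means of a function over the outer sphere and over the concentric cube of side $h$ differ by at most $ch^{1-d/2}$ times the $L^2$ norm of its gradient on that cube. Summation gives $\eta_h^j\to f_j$ in $H^{-1}(\Omega)$.

For $\varphi\in C_c^\infty(\Omega)^m$, set $v_h:=\varphi-\sum_j\omega_h^j\Theta_j\varphi$.Then $v_h\rightharpoonup\varphi$ and
$$-\Delta v_h+\sum_j\gamma_h^j\Theta_j\varphi=g_h:=-\Delta\varphi+\sum_j\Theta_j\bigl(\eta_h^j\varphi+2\nabla\varphi\nabla\omega_h^j+\omega_h^j\Delta\varphi\bigr).$$
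By compactness of $L^2\subset H^{-1}$, we get $g_h\to-\Delta\varphi+V\varphi$.

In case 1, $v_h=L_Og_h$ with $O_j=\{\omega_h^j<1\}$. In case 2, the identity $B_j(I-\Theta_j)=\Theta_j$ gives $v_h=L_{M_h}g_h$ with $M_h=\sum_jB_j\gamma_h^j$. Lemmas 4.1 and 4.2 yield both assertions. ∎

**Theorem 4.4.** For every $d\ge2$, we have $\mathcal R(\mathcal T)\subset\mathcal G=\mathcal L(\mathcal P)$.

*Proof.* If a set generates the closed convex cone $\mathcal C$, then sums $\sum f_j\Theta_j$ with $\Theta_j$ in that set are uniformly dense in $C_c(\Omega;\mathcal C)$. Uniform convergence of potentials implies convergence of the solution operators. Hence Lemma 4.3 gives $\mathcal L(\mathcal P)\subset\mathcal G$.

Put $\mathcal T_0=\mathcal P$, and let $\mathcal T_{k+1}$ be the closed convex cone generated by $\Phi(\mathcal T_k)$. These cones increase because $\Phi(sB)/s\to B$ as $s\to0$, and their union is dense in $\mathcal T$. Lemma 4.3 gives $\mathcal L(\mathcal T_{k+1})\subset\mathcal L(\mathcal T_k)$. Thus $\mathcal L(\mathcal T)=\mathcal L(\mathcal P)$.

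Given $O$, take a compact exhaustion $(\Omega_k)$ of $\Omega$ and put $M_k:=k\sum_iP_i\,\sigma_{O_i}|_{\Omega_k}$. By (K1), the associated forms increase to the form of $L_O$. Lemma 4.2 therefore gives $\mathcal G\subset\mathcal L(\mathcal P)$.

Finally, $\Phi(B+sP_J)\to P_J+\Phi(Q_JBQ_J)$ as $s\to\infty$. Consequently $P_J+\Phi(B)\in\mathcal T$ for all $B\in\mathcal T^J$. For $L_{O,B\mu}\in\mathcal R(\mathcal T)$, the finite measures
$$M_k+k\bigl(P_{J(x)}+\Phi(B(x)/k)\bigr)\mu$$
thus have densities in $\mathcal T$. Their forms increase to $F_{O,B\mu}$, so $L_{O,B\mu}\in\mathcal L(\mathcal T)=\mathcal G$. ∎

## 5 An upper estimate by capacity matrices

Let $\mathcal V$ be the set of potentials $V=\sum_iV_iP_i$ with bounded, compactly supported $V_i\ge0$. Fix $L\in\mathcal G$. By Theorem 4.4 and compactness, there are $V_n\in\mathcal V$ whose forms Γ-converge to a form $\|\cdot\|^2+\beta$ with solution operator $L$. Thus
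$$\beta(v)\le\liminf_n E_n(v_n),\qquad E_n(v_n):=\|v_n-v\|^2+\int v_n\cdot V_nv_n\,dx, \tag{4}$$
whenever $v_n\rightharpoonup v$. For recovery sequences, $E_n(v_n)\to\beta(v)$.

By (K2), we may assume that the scalar potentials $V_{n,i}$ have capacitary limits $\mu_i$. Since $|t|^2$ and $\sum_it_i^2$ are comparable, (4) and its scalar version give a constant $c>0$ with
$$c\sum_i\int v_i^2\,d\mu_i\le\beta(v)\le c^{-1}\sum_i\int v_i^2\,d\mu_i. \tag{5}$$
Put $w_i:=w_{\mu_i}$ and $O_i:=\{w_i>0\}$. The measure $\mu:=\sum_iw_i^2\mu_i$ is finite. We have $\mu_i|_{O_i}=\rho_i\mu$ with $\rho_i\le w_i^{-2}$ on $O_i$ and $\rho_i=0$ elsewhere.

**Lemma 5.1.** There is a Borel map $B=Q_{J(x)}BQ_{J(x)}$ with $L=L_{O,B\mu}$. For $\mu$-a.e. $x$ it satisfies $t\cdot B(x)t\le c^{-1}\sum_i\rho_i(x)t_i^2$ for all $t\in\ker P_{J(x)}$.

*Proof.* We use $\beta$ and $E_n$ also for the associated bilinear expressions. Let $v_n$ be a recovery sequence with $\beta(v)<\infty$, and let $z_n\rightharpoonup z$ have bounded energy. Applying (4) to $v_n+sz_n$ and letting $s\to0$ from both sides gives $E_n(v_n,z_n)\to\beta(v,z)$.

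Now let $z_n$ be a recovery sequence as well, and let $\varphi\in C_c^\infty(\Omega)$. Rellich's theorem gives $E_n(v_n,\varphi z_n)-E_n(\varphi v_n,z_n)\to0$. Hence
$$\beta(v,\varphi z)=\beta(\varphi v,z).$$

The functions $\varphi w_i$ are dense in $L^2(O_i,\mu_i)$. By (5), $\beta$ therefore extends from $\{\beta<\infty\}$ to a bounded form on $\prod_iL^2(O_i,\mu_i)$. The last identity extends to bounded Borel functions $\varphi$.

Consequently $E\mapsto\beta(1_Ew_i\nu_i^*,w_j\nu_j^*)$ is a signed measure on $O_i\cap O_j$, absolutely continuous with respect to $\mu$. Write its density as $w_iw_jb_{ij}$, with $b_{ij}=0$ outside $O_i\cap O_j$. Then
$$\beta(v)=\int\sum_{i,j}b_{ij}v_iv_j\,d\mu$$
whenever each $v_i$ is $w_i$ times a simple function. Testing (5) with such functions gives $c\operatorname{diag}(\rho_i)\le(b_{ij})\le c^{-1}\operatorname{diag}(\rho_i)$ almost everywhere.

The formula now extends to all $v\in H(O)$, with both sides infinite simultaneously. Outside $H(O)$, (K2) and (5) give $\beta=\infty$. We take $B:=Q_{J(x)}\bigl(\sum b_{ij}\nu_i\nu_j^\top\bigr)Q_{J(x)}$. ∎

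To locate the values of $B$, define the *capacity matrix* of a bounded positive semidefinite potential $V$ by
$$t\cdot\operatorname{Cap}(V)t:=\min_{g\in H}\Bigl\{\|g\|^2+\int(t-g)\cdot V(t-g)\,dx\Bigr\}. \tag{6}$$
It is increasing in $V$, and the Euler equation gives $\operatorname{Cap}(V)t=\int V(I+GV)^{-1}t\,dx$. Radial truncation shows that the minimizer satisfies $|t-g|\le|t|$. We use the same definition for potentials of other sizes, including scalar ones.

**Definition 5.2.** A closed convex cone $\mathcal C\subset\mathbb S_+$ *captures small capacities* if the following holds. For every compact $\Omega'\subset\Omega$ and $\varepsilon>0$, there is $r>0$ such that each $V\in\mathcal V$ with support in $\Omega'$ of diameter at most $r$ admits $T\in\mathcal C$ with
$$(1-\varepsilon)\operatorname{Cap}(V)\le T\le(1+\varepsilon)\operatorname{Cap}(V).$$

**Proposition 5.3.** If $\mathcal C$ captures small capacities, then $\mathcal G\subset\mathcal R(\mathcal C)$.

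*Proof.* We keep the notation above. Where $J(x)=\{1,\dots,m\}$, we have $B(x)=0$. Fix any other index set $J$ and put
$$w:=\min_{i\notin J}w_i,\qquad M:=Q_JBQ_J\,\mu .$$
By Lemma 5.1, the density of $M$ is bounded on $\{w>\delta\}$ for every $\delta>0$. Choose $\delta$ with $\mu(\{w=\delta\})=0$ and set $U:=\{w>\delta\}$. Choose also a shifted dyadic grid whose hyperplanes are $\mu$-null.

For an open grid cube $D\Subset\Omega$, we estimate the matrices $Q_J\operatorname{Cap}(1_{D\cap U}V_n)Q_J$. Let $t\in\ker P_J$. We use cutoffs $\chi=\varphi\,\zeta(w)$, where $\varphi\in C_c^\infty(\Omega)$, $\zeta$ is Lipschitz and vanishes near zero, and both take values in $[0,1]$.

Suppose $\chi=1$ on $D\cap U$, and let $z_n$ be a recovery sequence for $\chi t$. The competitor $g=\chi t-z_n$ in (6) gives
$$\limsup_n t\cdot\operatorname{Cap}(1_{D\cap U}V_n)t\le\int\chi^2\,t\cdot Bt\,d\mu .$$
Let $\chi$ decrease to the indicator of $\overline D\cap\{w\ge\delta\}$. It follows that the matrices are bounded and that any limit point $K_D$ satisfies
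$$K_D\le M(D\cap U). \tag{7}$$

For a lower bound, let $g_n$ be the minimizers in (6), with $g_n\rightharpoonup g$ along a further subsequence. They are uniformly bounded in $L^\infty$, so $\|\chi(g_n-g)\|\le\|g_n-g\|+o(1)$. For $\chi\le1_{D\cap U}$, applying (4) to $\chi(t-g_n)$ yields
$$t\cdot K_Dt\ge\|g\|^2+\int\chi^2\,(t-g)\cdot B(t-g)\,d\mu .$$
Let $\chi\uparrow1_{D\cap U}$. Restrict the integral to a compact set $E$ on which $B$ is bounded and for which $\mu|_E\in H^{-1}(\Omega)$. Dropping the term $g\cdot Bg$ and using Young's inequality, we obtain
$$K_D\ge M(D\cap U\cap E)-c_E\,\|\mu|_{D\cap E}\|^2I . \tag{8}$$

Now subdivide a fixed grid cube $D_0\Subset\Omega$ into cubes $D$ of diameter $r$. Since $G$ is infinite on the diagonal and integrable for $\mu|_E\otimes\mu|_E$,
$$\sum_D\|\mu|_{D\cap E}\|^2\le\iint_{|x-z|\le r}G\,d\mu|_E\,d\mu|_E\to0\qquad(r\to0).$$
By (K3), $\mu(\Omega\setminus E)$ can be made arbitrarily small. Hence (7) and (8) give $\sum_DK_D\to M(D_0\cap U)$.

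For small $r$, the assumption provides $T_D\in\mathcal C^J$ between $(1-\varepsilon)K_D$ and $(1+\varepsilon)K_D$. Therefore $M(D_0\cap U)\in\mathcal C^J$. Dyadic differentiation gives $Q_JBQ_J\in\mathcal C^J$ $\mu$-a.e. on $U$. Letting $\delta\to0$ and restricting to $\{J(x)=J\}$ completes the proof. ∎

## 6 The generalized derivative in the plane

In this section $d=2$. We show that $\mathcal T$ captures small capacities by replacing $G$ with the Green function of a tree. Scalar capacities on trees and in Euclidean space are known to be comparable up to constants, see [Benjamini, Peres, 1992]. Here we need a factor tending to one, and the charges involved have no sign.

A *kernel* is a nonnegative symmetric function $k\in L^2(\Omega\times\Omega)$ whose integral operator is positive semidefinite. We put $\|f\|_k^2:=(f,kf)_{L^2}$ and
$$\operatorname{Cap}_k(V)t:=\int V(I+kV)^{-1}t\,dx .$$
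We call $k$ *Markovian* if, for every bounded scalar $W\ge0$, the function $(I+kW)^{-1}1$ is nonnegative and $(I+kW)^{-1}k$ preserves positivity. By the maximum principle, $G$ is Markovian.

A kernel is *hierarchical* if it is built from zero kernels by finitely many operations of two kinds: forming direct sums over disjoint sets, and adding a positive constant. The positivity assertion below is familiar for ultrametric matrices [Martínez, Michon, San Martín, 1994].

**Lemma 6.1.** If $k$ is an $L^2$ limit of hierarchical kernels, then $k$ is Markovian and $\operatorname{Cap}_k(V)\in\mathcal T$ for all $V\in\mathcal V$.

*Proof.* Both properties hold for $k=0$ and are preserved by direct sums and limits. Let $k'=k+s$ with $s>0$. The equation $\phi+k'V\phi=t$ reads $\phi+kV\phi=t-s\int V\phi$. Hence
$$\operatorname{Cap}_{k'}(V)=s^{-1}\Phi\bigl(s\operatorname{Cap}_k(V)\bigr).$$
For scalar $W$, put $e=(I+kW)^{-1}1$ and $\alpha=(1+s\int We)^{-1}$. The rank-one update formula gives
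$$(I+k'W)^{-1}1=\alpha e,\qquad (I+k'W)^{-1}k'=(I+kW)^{-1}k+s\alpha\,e\otimes e .$$
Thus both properties pass from $k$ to $k'$. ∎

For $V\in\mathcal V$, the number $\tau:=t\cdot\operatorname{Cap}_k(V)t$ is the maximum of
$$\mathcal J_k(\lambda):=2\sum_it_i\int\lambda_i\,dx-q(\lambda),\qquad q(\lambda):=\sum_i\int\frac{\lambda_i^2}{V_i}\,dx+\sum_{i,j}c_{ij}(\lambda_i,k\lambda_j),$$
over all $\lambda_i\in\sqrt{V_i}\,L^2(\Omega)$, with $0/0:=0$. Indeed, the Euler equation is solved by $\lambda_i=V_i\,\nu_i\cdot(I+kV)^{-1}t$. To use pointwise estimates on kernels, we need to control the energy of $|\lambda|:=\sum_i|\lambda_i|$.

**Lemma 6.2.** For every $\varepsilon>0$ there is $C_\varepsilon$, depending only on $\varepsilon$ and the normals, with the following property. For each Markovian $k$, each $V\in\mathcal V$ and each $t$, there is an admissible $\lambda$ with
$$\mathcal J_k(\lambda)\ge(1-\varepsilon)\tau,\qquad\bigl\||\lambda|\bigr\|_k^2\le C_\varepsilon\tau .$$

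*Proof.* Define $q_0$ as $q$ with $c_{ij}$ replaced by $m\delta_{ij}$. Then $\theta q_0\le q\le q_0$, where $m\theta>0$ is the smallest eigenvalue of $(c_{ij})$. With $W_i:=V_i(I+mkV_i)^{-1}$, consider the iteration
$$\lambda^0=0,\qquad\lambda_i^{l+1}=W_i\Bigl(t_i+\sum_j(m\delta_{ij}-c_{ij})\,k\lambda_j^l\Bigr).$$
If $\lambda^*$ is the maximizer, this says
$$q_0(\lambda^{l+1}-\lambda^*,\cdot)=(q_0-q)(\lambda^l-\lambda^*,\cdot).$$
Since $q(\lambda^*)=\tau$, we get
$$\tau-\mathcal J_k(\lambda^l)=q(\lambda^l-\lambda^*)\le\theta^{-1}(1-\theta)^{2l}\tau .$$
The first estimate therefore holds for an index $l$ depending only on $\varepsilon$ and $\theta$.

The Markov property gives
$$|\lambda_i^{l+1}|\le|t_i|W_i1+m\sum_jW_ik|\lambda_j^l| .$$
Here $\|t_iW_i1\|_k^2\le q_0(\lambda^1)\le\tau$, because $q_0(\lambda^1)$ is the maximum of $\mathcal J_k$ with $q$ replaced by $q_0$. Moreover, $\eta=W_ikf$ satisfies $\eta/V_i+mk\eta=kf$ on $\{V_i>0\}$, so $m\|\eta\|_k\le\|f\|_k$.

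The seminorm $\|\cdot\|_k$ is monotone on nonnegative functions. Hence $s_l:=\sum_i\||\lambda_i^l|\|_k$ obeys $s_{l+1}\le m\sqrt\tau+ms_l$. This proves the second estimate. ∎

We now discard narrow corridors along a randomly shifted grid, in the spirit of [Nazarov, Treil, Volberg, 2003]. Since $G$ is logarithmic, the mesh sizes may decrease fast enough for the corridors of all levels together to be small.

**Proposition 6.3.** If $d=2$, then $\mathcal T$ captures small capacities.

*Proof.* Fix $\Omega'$ and $\varepsilon\in(0,1)$. Put $r_l:=2^{-l^2}$ and let $l_0$ be large. Let $V\in\mathcal V$ have support $A\subset\Omega'$ of diameter at most $r_{l_0+1}$.

For $a\in[0,1]^2$, consider the nested grids of mesh sizes $r_l$, $l\ge1$, shifted by $a$. Define
$$k_a(x,z):=\frac{\log2}{2\pi}\sum_{l\ge1}(2l-1)\,\mathbf 1\{x,z\text{ lie in the same square of level }l\}.$$
The partial sums are hierarchical and converge in $L^2(\Omega\times\Omega)$, so Lemma 6.1 applies.

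Let $X_a$ consist of the points whose distance from the grid lines of level $l$ exceeds $r_{l+1}$ for all $l\ge l_0$. For uniformly distributed $a$, the probability $p:=\mathbb P(x\in X_a)$ does not depend on $x$, and
$$1-p\le\sum_{l\ge l_0}4r_{l+1}/r_l\le4^{1-l_0}.$$

*Removing the corridors.* Fix $t$ and take $\lambda$ from Lemma 6.2 for the kernel $G$. Since $0\le p-\mathbb P(x,z\in X_a)\le1-p$ and $|c_{ij}|\le1$,
$$\mathbb E\,\mathcal J_G(1_{X_a}\lambda)\ge p\,\mathcal J_G(\lambda)-(1-p)\bigl\||\lambda|\bigr\|_G^2 .$$
With $\alpha_1:=p(1-\varepsilon)-(1-p)C_\varepsilon$, this and monotonicity give
$$\alpha_1\operatorname{Cap}(V)\le\mathbb E\operatorname{Cap}(1_{X_a}V)\le\operatorname{Cap}(V).$$

*Changing the kernel.* Two distinct points $x,z\in A\cap X_a$ lie in the same square of level $l_0$. Let $l\ge l_0$ be the last level at which they share a square. Then
$$r_{l+2}\le|x-z|\le\sqrt2\,r_l,\qquad k_a(x,z)=\frac{\log2}{2\pi}\,l^2 .$$
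Comparison with discs gives $G(x,z)=-\frac1{2\pi}\log|x-z|+O(1)$, uniformly for nearby points of $\Omega'$. Thus
$$|G-k_a|\le\eta\min(G,k_a)\quad\text{a.e. on }(A\cap X_a)^2,\qquad\eta=O(1/l_0).$$
Apply Lemma 6.2 to $1_{X_a}V$ with either kernel, and insert the resulting $\lambda$ into the functional of the other. With $\alpha_2:=1-\varepsilon-\eta C_\varepsilon$, we find
$$\alpha_2\operatorname{Cap}(1_{X_a}V)\le\operatorname{Cap}_{k_a}(1_{X_a}V)\le\alpha_2^{-1}\operatorname{Cap}(1_{X_a}V).$$

These matrices depend continuously on $a$. By Lemma 6.1 and convexity, $T:=\mathbb E\operatorname{Cap}_{k_a}(1_{X_a}V)$ belongs to $\mathcal T$. It satisfies
$$\alpha_1\alpha_2\operatorname{Cap}(V)\le T\le\alpha_2^{-1}\operatorname{Cap}(V).$$
Choosing first $\varepsilon$ small and then $l_0$ large brings both factors arbitrarily close to one. ∎

**Theorem 6.4.** Let $d=2$. For every basis of normals and every $u\in H^\star$,
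$$\partial_B^{sw}S(u)=\{L\in\mathcal R(\mathcal T):Lu=S(u)\}.$$
In particular, a constant $B\in\mathbb S_+$ satisfies $(-\Delta+B)^{-1}\in\partial_B^{sw}S(0)$ if and only if $B\in\mathcal T$.

*Proof.* Theorem 4.4 and Propositions 5.3 and 6.3 give $\mathcal G=\mathcal R(\mathcal T)$. Apply Proposition 3.1 and (3). ∎

## 7 Descriptions by scalar capacitary measures

We return to arbitrary $d\ge2$. The system (2) is understood through the form $\|v\|^2+\sum_J\int|P_Jv|^2d\mu_J$.

**Lemma 7.1.** The solution operators of (2) are exactly the elements of $\mathcal R(\mathcal F)$.

*Proof.* Given the measures $\mu_J$, put $O_i=\bigcap_{J\ni i}\{w_{\mu_J}>0\}$ and $\mu=\sum_Jw_{\mu_J}^2\mu_J$. Write $\mu_J|_{\{w_{\mu_J}>0\}}=f_J\mu$. By (K2), applied to $|P_Jv|$, the form of (2) equals $F_{O,B\mu}$ with
$$B=Q_{J(x)}\Bigl(\sum_Jf_JP_J\Bigr)Q_{J(x)}.$$

Conversely, the cones $Q_J\mathcal FQ_J$ are finitely generated and hence closed. Every coefficient in Definition 2.1 therefore has this shape, and choosing $(f_J)\ge0$ of minimal norm makes it Borel. Take $\mu_J=f_J\mu$. Then add to $\mu_{\{i\}}$ the measure that is zero on $O_i$ and infinite on all subsets of $\Omega\setminus O_i$ of positive capacity. ∎

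The following bound holds in every dimension. It rests on the invariant set principle of [Weinberger, 1975].

**Lemma 7.2.** Let $\hat P_i$ be orthogonal projections of any common size, and let $\hat V=\sum_iV_i\hat P_i$ with bounded, compactly supported $V_i\ge0$. Let $\ell$ be a linear functional with $\ell(I-\Pi)\ge0$ for every finite product $\Pi$ of the matrices $\hat Q_i:=I-\hat P_i$. Then $\ell(\operatorname{Cap}(\hat V))\ge0$.

*Proof.* Let $R$ be the matrix solution of $-\Delta R+\hat VR=0$ with $R-I\in H_0^1$. Then $\operatorname{Cap}(\hat V)=\int\hat VR$. Let $Z$ be the closed convex hull of $I$ and all products, and let $\pi$ be the projection onto $Z$ in the Frobenius norm.

The function $N:=R-\pi(R)$ belongs to $H_0^1$. As $\mathrm{id}-\pi$ is firmly nonexpansive, $\nabla R:\nabla N\ge|\nabla N|^2$. Since $\hat Q_iZ\subset Z$, we also have
$$\hat P_iR:N=|\hat P_iN|^2+\bigl(\pi(R)-\hat Q_i\pi(R)\bigr):N\ge0 .$$
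Testing the equation with $N$ gives $N=0$.

Thus $g:=\ell(I-R)\in H_0^1(\Omega)$ is nonnegative, and $-\Delta g=\ell(\hat VR)$. If $h$ is the capacitary potential of $\operatorname{supp}\hat V$, then
$$\ell(\operatorname{Cap}(\hat V))=\langle-\Delta g,h\rangle=\langle-\Delta h,g\rangle\ge0 .\qquad∎$$

For three constraints, let $a$ and $b$ be the unit vectors in the directions $Q_2\nu_1$ and $Q_2\nu_3$. Then
$$P_{12}=P_2+aa^\top,\qquad P_{23}=P_2+bb^\top .$$
The number $\kappa:=a\cdot b\in(-1,1)$ vanishes exactly when $c_{13}=c_{12}c_{23}$.

**Lemma 7.3.** If some constraint is coupled to two others, then $\mathcal T\ne\mathcal F$.

*Proof.* Relabel so that $c_{12}c_{23}\ne0$. If $c_{13}=c_{12}c_{23}$, then $c_{13}\ne0$ and $c_{23}\ne c_{12}c_{13}$, and we exchange the labels 1 and 2. We may thus assume $\kappa\ne0$.

The matrix $X=P_{12}+P_{23}$ has eigenvalue $2$ on $\nu_2$ and eigenvalues $1\pm\kappa$ on $\operatorname{span}\{a,b\}$. Fix $s>0$. Let $\alpha+\alpha'x$ be the secant of the strictly concave function $sx/(1+sx)$ through $x=1\pm\kappa$. Then
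$$\Phi(sX)=\alpha P_{123}+\alpha'(P_{12}+P_{23})-\gamma P_2\qquad\text{with }\gamma>0 .$$

Suppose this element of $\mathcal T$ equals $\sum_Js_JP_J$ with $s_J\ge0$. Comparing ranges, only $J\subset\{1,2,3\}$ can occur. The linear map $B\mapsto Q_2B\nu_2$ annihilates $\Phi(sX)$ and all $P_J$ with $2\in J$. It sends $P_1$ and $P_3$ to the independent vectors $g_1=c_{12}Q_2\nu_1$ and $g_3=c_{23}Q_2\nu_3$. It sends $(1-c_{13}^2)P_{13}$ to
$$\Bigl(1-\frac{c_{13}c_{23}}{c_{12}}\Bigr)g_1+\Bigl(1-\frac{c_{13}c_{12}}{c_{23}}\Bigr)g_3 .$$
The two quotients have product $c_{13}^2<1$, so at least one coefficient is positive. This forces $s_{13}=s_1=s_3=0$.

Since $0<|\kappa|<1$, the matrices $P_2,P_{12},P_{23},P_{123}$ are linearly independent. Hence $s_2=-\gamma<0$, a contradiction. ∎

For four membranes, $\kappa=-1/3$ and $12\,\Phi(\frac32X)=4I+3P_{12}+3P_{23}-P_2$. This is the example from the introduction.

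**Lemma 7.4.** If $\mathcal T$ is polyhedral, then $\mathcal T=\mathcal F$.

*Proof.* Let $B_0$ span an extreme ray, with $\operatorname{tr}B_0=1$. Suppose that $B_0$ is not a multiple of a projection, that is, $B_0^2\notin\mathbb RB_0$. By polyhedrality, there is a linear functional $\ell$ with $\ell(B_0)=0$ and
$$\ell(B)\ge\operatorname{dist}(B,\mathbb RB_0)\qquad\forall B\in\mathcal T .$$
The flow $B(s)=B(I+sB)^{-1}$ preserves $\mathcal T$ and satisfies $\dot B=-B^2$. Differentiating at $B_0$ gives $\ell(-B_0^2)>0$.

Put $\ell_\varepsilon=\ell-\varepsilon\operatorname{tr}$. For small $\varepsilon>0$, we have $\ell_\varepsilon(P_i)>0$ for all $i$. If $0\ne B\in\mathcal T$ and $\ell_\varepsilon(B)\le0$, then $B/\operatorname{tr}B=B_0+O(\varepsilon)$, and hence $\ell_\varepsilon(-B^2)>0$.

The flow therefore cannot leave $\mathcal T\cap\{\ell_\varepsilon\ge0\}$. This closed convex cone is $\Phi$-invariant and contains the $P_i$, but not $B_0$. That contradicts the minimality of $\mathcal T$.

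Thus $B_0$ is a multiple of a projection. Since $L_{B_0}\in\mathcal G$, we may apply (5) to $v=\varphi t$ for a fixed $0\ne\varphi\in C_c^\infty(\Omega)$. It shows that $\ker B_0=\ker P_J$ for some $J$. Hence $B_0\in\mathcal F$. ∎

For $d\ge3$ we lack the exact coefficient cone. Under a sign condition, a suitable outer bound is enough.

**Lemma 7.5.** Suppose that $c_{12}c_{23}\ne0$ and $c_{12}c_{23}c_{13}\le0$. Then there is a closed convex cone $\mathcal C\subset\mathbb S_+$ containing $\operatorname{Cap}(V)$ for all $V\in\mathcal V$, such that no polyhedral cone lies between $\mathcal T$ and $\mathcal C$.

*Proof.* Changing the signs of normals does not affect the statement, so assume $c_{12},c_{23}<0$ and $c_{13}\le0$. Then $\kappa\ne0$. Put
$$t=\nu_1^*+\nu_3^*,\qquad\Lambda=1/\min(|c_{12}|,|c_{23}|),\qquad\Lambda'=1+\Lambda|t| .$$
The matrix $Q_i$ replaces each coordinate $t_j$ by $t_j-c_{ij}t_i$. Products of $Q_1,Q_2,Q_3$ therefore keep the first three coordinates of $t$ nonnegative. Nonempty products of $Q_1,Q_3$ raise the second coordinate to at least $1/\Lambda$. Since $\nu_2\cdot t=0$, every nonempty product $\Pi$ of $Q_1,\dots,Q_m$ satisfies
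$$1\le\mathbf 1\{Q_2\text{ occurs}\}-\Lambda\,\nu_2\cdot(I-\Pi)t+\Lambda'\sum_{j>3}\mathbf 1\{Q_j\text{ occurs}\}.$$

Apply Lemma 7.2 to $\hat P_i=P_i\oplus\operatorname{diag}(\mathbf 1\{i\in J\})_J$, with one additional coordinate for each index set $J$. The additional diagonal entries of the capacity matrix are the scalars $\tau_J:=\operatorname{Cap}(\sum_{i\in J}V_i)$. For $B=\operatorname{Cap}(V)$, we obtain
$$\tau_{\{1,\dots,m\}}\le\tau_{\{2\}}-\Lambda\,\nu_2\cdot Bt+\Lambda'\sum_{j>3}\tau_{\{j\}} .$$
Monotonicity gives $\tau_{\{j\}}P_j\le B\le\tau_{\{1,\dots,m\}}I$. Hence
$$\lambda_{\max}(B)\le\nu_2\cdot B\nu_2-\Lambda\,\nu_2\cdot Bt+\Lambda'\sum_{j>3}\nu_j^*\cdot B\nu_j^* . \tag{9}$$
Let $\mathcal C$ consist of all $B\in\mathbb S_+$ satisfying (9).

Suppose a polyhedral cone lies between $\mathcal T$ and $\mathcal C$. Intersect it with the subspace
$$\{B:\ Q_2B\nu_2=0,\ B\nu_j^*=0\text{ for }j>3\}.$$
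On this polyhedral slice, (9) gives $N(B):=(\nu_2\cdot B\nu_2)I-B\ge0$. In particular, $a\cdot N(B)a=0$ implies $N(B)a=0$. Put $a'=b-\kappa a$. Checking the finitely many generators, we find a constant $C$ with
$$|a'\cdot N(B)a|\le C\,a\cdot N(B)a\qquad\text{on the slice.}$$

The matrices $B=\Phi(sP_{12}+\varepsilon P_{23})$ belong to the slice. With $\rho=(1+s)^{-1}$ and $R=(I+sP_{12})^{-1}$, they satisfy
$$B=(1-\rho)P_{12}+\varepsilon RP_{23}R+O(\varepsilon^2).$$
Consequently
$$a\cdot N(B)a=\varepsilon\rho^2(1-\kappa^2)+O(\varepsilon^2),\qquad a'\cdot N(B)a=-\varepsilon\rho\kappa(1-\kappa^2)+O(\varepsilon^2).$$
Letting $\varepsilon\to0$ gives $|\kappa|\le C\rho$, which fails for large $s$. ∎

**Theorem 7.6.** Let $d\ge2$.

**(i)** Suppose each constraint is coupled to at most one other. Then, for every $u\in H^\star$, the set $\partial_B^{sw}S(u)$ consists exactly of the solution operators $L$ of (2) with $Lu=S(u)$.

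**(ii)** Suppose some constraint is coupled to two others. Then $\partial_B^{sw}S(0)$ contains an operator $(-\Delta+B)^{-1}$ with constant $B$ that is not a solution operator of (2).

**(iii)** In the situation of (ii), suppose that $d=2$, or that there are distinct $i,j,k$ with $c_{ij}c_{jk}\ne0$ and $c_{ij}c_{jk}c_{ik}\le0$. Then there is no finite list $B_1,\dots,B_p\in\mathbb S_+$ for which
$$\partial_B^{sw}S(0)=\Bigl\{\bigl(-\Delta+\textstyle\sum_l\mu_lB_l\bigr)^{-1}:\ \mu_1,\dots,\mu_p\text{ capacitary measures}\Bigr\}.$$

In particular, (i) applies to two or three membranes, while (ii) and (iii) apply to four or more.

*Proof.* (i) The space $\mathbb R^m$ splits into orthogonal blocks, each spanned by one or two normals. Every product $\Pi$ of the $Q_i$ is block diagonal. On a one-dimensional block, $I-\Pi$ equals $0$ or $P_i$.

On the block spanned by $\nu_i,\nu_j$, the product equals $\vartheta\Pi'$ with $\vartheta\in[0,1]$ and $\Pi'\in\{I,Q_i,Q_j,Q_iQ_j,Q_jQ_i\}$. There we have
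$$I-\tfrac12(Q_iQ_j+Q_jQ_i)=\tfrac12\bigl(P_i+P_j+(1-c_{ij}^2)I\bigr),$$
and the identity of the block is $P_{ij}$. Hence the symmetric part of $I-\Pi$ lies in $\mathcal F$.

Lemma 7.2 and separation give $\operatorname{Cap}(V)\in\mathcal F$ for all $V\in\mathcal V$. By Theorem 4.4 and Proposition 5.3,
$$\mathcal R(\mathcal F)\subset\mathcal R(\mathcal T)\subset\mathcal G\subset\mathcal R(\mathcal F).$$
Lemma 7.1 and Proposition 3.1 yield the assertion.

(ii) Take $B\in\mathcal T\setminus\mathcal F$ from Lemma 7.3. Then $L_B\in\mathcal G$ by Theorem 4.4, whereas $L_B\notin\mathcal R(\mathcal F)$ by (3).

(iii) Suppose such a list exists. Evaluating forms at $\varphi t$, as in (3), shows that
$$\mathcal B:=\{B\in\mathbb S_+:L_B\in\mathcal G\}$$
is the polyhedral cone generated by $B_1,\dots,B_p$. If $d=2$, then $\mathcal B=\mathcal T$ by Theorem 6.4, which contradicts Lemmas 7.3 and 7.4. Under the sign condition, Theorem 4.4 and Proposition 5.3 give $\mathcal T\subset\mathcal B\subset\mathcal C$ for the cone of Lemma 7.5. This is again impossible. ∎

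## 8 Conclusion

For states confined to a simplicial cone, the description of [RW] extends with one scalar measure per face exactly when the constraints are coupled at most in pairs. In the plane, the cone $\mathcal T$ describes the generalized derivative in all cases, and it is not polyhedral beyond pairs.

Two questions remain open for $d\ge3$. We do not know whether $\mathcal G=\mathcal R(\mathcal T)$ for general normals, since the proof of Proposition 6.3 depends on the logarithmic kernel. We also do not know whether the sign condition in Theorem 7.6 (iii) can be dropped.
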